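# Training Without the Graph Has an Exact Price: Sharp Bounds for PMLPs on Sparse Two-Class Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagational MLP (PMLP) is trained without the graph and uses message passing only at test time. Yang et al. (2023) found that it often rivals a graph neural network (GNN), and left open when and why. We determine how far this can go on the sparse contextual stochastic block model, in its large-graph limit, with two balanced homophilous classes and arbitrary feature distributions. Consider the PMLP that averages the population-optimal squared-loss MLP over the $L$-hop ego-graph. If the Bayes-optimal $L$-hop GNN has error $\mathcal E$, this PMLP has error at most $(4\mathcal E)^{c_\star(1-1/\Delta)}$, where $c_\star=(1-\ln 2)/2$. Here $\Delta$ is an explicit signal gain, proportional to the degree and assumed to exceed one.

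The constant $c_\star$ is optimal at every depth: no $L$-hop predictor trained without edges guarantees a larger power, whatever its architecture, loss or sample size. For one hop we also find the exact worst-case power at each homophily level. With three or more classes, no positive power can be guaranteed.

## 1 Introduction

A GNN uses its graph twice, once to fit its weights and once to make predictions. Yang et al. (2023) separated these uses by training an MLP and inserting parameter-free message passing afterwards. On many benchmarks the resulting PMLP is about as accurate as the corresponding GNN. Their theory concerns extrapolation in infinitely wide networks and does not compare the test errors of the two models.

This raises a quantitative question. *How much of the performance of the best GNN can be guaranteed by a model that never sees an edge in training?* We answer it in the sparse contextual stochastic block model (CSBM). We measure performance by the error exponent $\ln(1/\text{error})$.

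### 1.1 Main Results and Implications

The first three results concern two balanced classes, with no restriction on the form of the feature distributions.

**∘ Result 1: a PMLP keeps a universal fraction of the optimal exponent.** For large signal gain, ego-graph averaging of the optimal squared-loss MLP keeps a fraction approaching at least
$$c_\star=\frac{1-\ln2}{2}=0.1534\ldots$$
The bound holds at finite degree and is uniform in depth (Theorem 1).

**∘ Result 2: graph-free training cannot guarantee more.** At every depth there are instances on which every graph-free predictor loses this much (Theorem 2 and Corollary 3). Attention and nonlinear aggregation do not improve the worst case.

**∘ Result 3: at one hop the price is known at every homophily level.** The optimal fraction is an explicit function, which equals about $0.64$ at edge homophily $0.8$. A single PMLP attains it at all levels (Theorem 4).

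**∘ Result 4: three classes destroy the guarantee.** Every graph-free predictor can be forced to have constant error while the optimal GNN is almost perfect (Proposition 5).

### 1.2 Practical Significance

**∘ What to propagate.** The guarantee needs scores that are linear in the posterior probability. Averaging cross-entropy logits can be no better than guessing (Proposition 6).

**∘ How to propagate.** Two ordinary averaging layers overweight the test node. They can have polynomially small error where ego-graph averaging has stretched-exponentially small error (Proposition 7).

## 2 Background and Model Formulation

### 2.1 The Sparse CSBM

Each of $n$ nodes has a uniform label $y_u\in\{\pm1\}$. Given the labels, features $x_u\sim P_{y_u}$ are independent, and each edge $uw$ appears independently with probability $d(1+\theta y_uy_w)/n$. The average degree is $d$. We call $\theta\in(0,1]$ the *homophily level*; the edge homophily is $(1+\theta)/2$.

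As $n\to\infty$, the $L$-hop ego-graph of a test node $o$ converges to the following random tree (Mossel et al., 2015; Baranwal et al., 2023). **All formal statements concern this tree**, with $L\ge1$.

- Every node of depth less than $L$ has $\mathrm{Poisson}(d)$ children, independently.
- The root label is uniform. Each child copies its parent's label with probability $\theta$, and otherwise draws a uniform label.
- Given the labels, the features $x_u\sim P_{y_u}$ are independent.

The same description defines the model with $K$ classes. A predictor sees the tree and its features, and estimates $y_o$.

### 2.2 MLPs, PMLPs and GNNs

The MLP that minimizes the population squared loss computes $f(x)=\mathbb E[y\mid x]$. Let $M=(P_++P_-)/2$, so that $dP_\pm=(1\pm f)\,dM$. Write $T=f(x)$ for $x\sim M$. Then
$$|T|\le1,\qquad \mathbb ET=0,\qquad v:=\mathbb ET^2,\qquad R:=\mathbb E(y-f(x))^2=1-v.$$
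We exclude perfect and useless features by assuming $0<R<1$.

| Model | Known from training | Prediction | Error |
|---|---|---|---|
| PMLP | $f$ | sign of $S_L=\sum_{\operatorname{dist}(o,u)\le L}f(x_u)$ | $\mathcal E_{\rm pmlp}$ |
| Graph-free predictor $h$ | $P_\pm,d,L$ | any rule, possibly randomized | $\mathcal E_h$ |
| Optimal GNN | $P_\pm,d,L,\theta$ | Bayes rule (belief propagation) | $\mathcal E_{\rm gnn}$ |

Ties count against the PMLP, so $\mathcal E_{\rm pmlp}=\mathbb P(y_oS_L\le0)$. For $L=1$ this is the model $\mathrm{PMLP}_{APP}$ of Yang et al., with squared loss and one layer of the averaging matrix $\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$. For $L\ge2$ it is a variant that counts every node of the ego-graph once.

The only restriction on a graph-free predictor is that its rule cannot depend on $\theta$. Since the law of feature-label pairs does not depend on $\theta$, this covers every $L$-hop model trained on such pairs alone. At the other end, no $L$-hop GNN has error below $\mathcal E_{\rm gnn}$.

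## 3 The Price of Graph-Free Training

Define
$$z_0=2\ln\frac1R,\qquad z_{k+1}=H(z_k),\qquad H(z)=d\theta^2(1-e^{-z}).$$
The *signal gain* is
$$\Delta=\frac{z_1}{z_0}=d\theta^2\,\frac{1-R^2}{2\ln(1/R)}.$$
For $0<\tau\le1$, put
$$A(\tau)=\tau-\ln(1+\tau),\qquad B(\tau)=\sup_{0<s<1}B_s(\tau),\qquad \kappa(\tau)=\frac{A(\tau)}{B(\tau)},$$
where $B_s(t)=1+(1-2s)t-(1+t)^{1-s}(1-t)^s$. We have $B\le2$ and $B_s(1)=2(1-s)$. Hence $\kappa(\tau)\to\kappa(1)=c_\star$ as $\tau\to1$.

### 3.1 Main Results

**How close is the PMLP to the optimal GNN?** The number $z_L$ controls both errors.

**Theorem 1.** *In the two-class model, for all $P_\pm,d,\theta,L$,*
$$\mathcal E_{\rm pmlp}\le\exp\Big(-\frac{A(\theta^L)}{2\theta^{2L}}\,z_L\Big)\le e^{-c_\star z_L}.\tag{1}$$
*If $\Delta>1$, then $\mathcal E_{\rm gnn}\ge\frac14\exp\big(-\frac{\Delta}{\Delta-1}z_L\big)$, and therefore*
$$\mathcal E_{\rm pmlp}\le(4\,\mathcal E_{\rm gnn})^{c_\star(1-1/\Delta)}.\tag{2}$$

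**Remark.** The features enter (1) only through the loss $R$ of the MLP. The bound also holds in the limit for any MLP that is trained independently of the test ego-graph and has vanishing excess loss. Indeed, for fixed $d$ and $L$ its propagated score converges to $S_L$ in probability, and $\{y_oS_L\le0\}$ is a closed condition.

**Can another graph-free method do better?** It can do so at one homophily level only by giving up almost the whole exponent at another.

**Theorem 2.** *Fix $L\ge1$, $\theta\in(0,1]$ and $\varepsilon>0$. There is $\theta_0\in(0,\theta)$ with the following property. For every $\eta\in(0,1)$ there are distributions $P_\pm$ on $\{0,1\}$ and a degree $d$ such that:*

1. *at both levels $\theta_0$ and $\theta$, we have $\Delta\ge1/\eta$ and $\mathcal E_{\rm gnn}\le\eta$;*
2. *every graph-free predictor $h$ satisfies*
$$\mathcal E_h(\theta_0)\ge\mathcal E_{\rm gnn}(\theta_0)^{\eta}\qquad\text{or}\qquad\mathcal E_h(\theta)\ge\mathcal E_{\rm gnn}(\theta)^{\kappa(\theta^L)+\varepsilon}.$$

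Call a power $c>0$ *achievable at depth $L$* if there are constants $C,D$, and a graph-free predictor $h$ for each $(P_\pm,d)$, such that $\mathcal E_h\le C\,\mathcal E_{\rm gnn}^{\,c}$ whenever $\Delta\ge D$.

**Corollary 3.** *For two classes and every $L\ge1$, the supremum of the achievable powers is exactly $(1-\ln2)/2$. The PMLP achieves every smaller power.*

**How does the price depend on homophily?** At one hop, the PMLP matches Theorem 2 at every level.

**Theorem 4.** *In the two-class model with $L=1$ and $0<\theta<1$,*
$$\mathcal E_{\rm pmlp}\le2e^{-dvA(\theta)},\qquad \mathcal E_{\rm gnn}\ge\frac R4\exp\Big(-dvB(\theta)-\frac{3\sqrt{dv}}{1-\theta^2}\Big).$$
*Hence, for fixed $\theta$ and any sequence of instances with $dv\to\infty$ and $R$ bounded away from zero,*
$$\liminf\ \frac{\ln\mathcal E_{\rm pmlp}}{\ln\mathcal E_{\rm gnn}}\ge\kappa(\theta).$$

The one-hop instances built for Theorem 2 form such a sequence as $\eta\to0$. So a graph-free method that guarantees a positive fraction at every level cannot guarantee more than $\kappa(\theta)$ at any level.

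| Edge homophily | $0.6$ | $0.7$ | $0.8$ | $0.9$ | $\to1$ |
|---|---|---|---|---|---|
| Optimal one-hop fraction $\kappa$ | $0.87$ | $0.76$ | $0.64$ | $0.51$ | $0.153$ |

### 3.2 Further Discussions

**Q1: What happens with more classes?** One class at one homophily level can imitate a different class at another.

**Proposition 5.** *Fix $K\ge3$, $L\ge1$, $0<\theta_0<\theta_1\le1$ and $\varepsilon>0$. There are feature distributions and a degree such that $\mathcal E_{\rm gnn}\le\varepsilon$ at both levels, while every graph-free predictor has*
$$\mathcal E_h(\theta_0)+\mathcal E_h(\theta_1)\ge1-\frac2K-\varepsilon.$$

**Q2: Can logits be propagated instead?** The population-optimal cross-entropy logit is $\psi(f(x))$ with $\psi=2\operatorname{artanh}$. This link fails, as does every other nonlinear one.

**Proposition 6.** *Let $\psi:(-1,1)\to\mathbb R$ be continuous and not of the form $t\mapsto at$. There are $P_\pm$ and $\theta_0>0$ such that, for every fixed $L$ and $0<\theta<\theta_0$, the sign of $\sum_{\operatorname{dist}(o,u)\le L}\psi(f(x_u))$ has error tending to $1/2$ as $d\to\infty$, while $\mathcal E_{\rm pmlp}\to0$.*

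Cross-entropy training remains usable, provided the logits are converted to probabilities before propagation.

**Q3: Can two ordinary layers replace the ego-graph average?** Not uniformly over feature distributions.

**Proposition 7.** *Fix $\theta\in(0,1]$ and $L=2$. There are $P_\pm$, depending on $d$, for which $\mathcal E_{\rm pmlp}\le e^{-\Omega(\sqrt d)}$, while propagating $f$ with $(\tilde{\mathbf D}^{-1}\tilde{\mathbf A})^2$ has error $\Omega(d^{-3/2})$.*

## 4 Theoretical Insights on the Sharp Constant

### 4.1 Why Depth Costs Nothing

Let $S_k$ be the sum of $f$ over a tree of depth $k$. For $\lambda\ge0$, define $m_k=m_k(\lambda)$ and $g_k=g_k(\lambda)$ by
$$\mathbb E\big[e^{-\lambda S_k}\mid y_o=\pm1\big]=e^{g_k\mp m_k}.$$
The Chernoff bound has exponent $m_L-g_L$, so we need $g_L$ to be small relative to $m_L$. We start with a single node. Let
$$\Gamma(u)=-\tfrac12\ln(1-2u)-u=u^2+\tfrac43u^3+\cdots.$$

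**Lemma 8.** *The function $m_0(\lambda)$ increases continuously from $0$ and reaches $z_0/4$. As long as $m_0\le z_0/4$, we have $g_0\le z_0\,\Gamma(m_0/z_0)$.*

Message passing then preserves the relevant ratio with no loss in the constant.

**Lemma 9.** *Fix $\lambda>0$ and $\gamma\ge1$. If $g_0\le\gamma m_0^2/z_0$, then for all $k$,*
$$g_k\le\gamma\,\frac{m_k^2}{z_k},\qquad\frac{m_k}{z_k}\ge\theta^{-k}\,\frac{m_0}{z_0}.$$

**Implications.** The map $H$ that defines $z_k$ also bounds the information available to belief propagation (Appendix B). This is why the comparison does not deteriorate with depth.

### 4.2 Why Rare Features Are the Worst Case

Consider $K\ge2$ classes. Fix $N>0$ and $r\in[0,1]^K$ with mean $\bar r$. Take binary features with
$$\mathbb P(x=1\mid y)=\delta r_y,\qquad\delta=N/d^L.\tag{3}$$
Let $I_q$ be the following law on ego-graphs. The tree is as before, nodes of depth less than $L$ have feature $0$, and nodes of depth $L$ have independent $\mathrm{Bernoulli}(\delta q)$ features.

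**Lemma 10.** *Let $d\ge\max(1,N)$. Given $y_o=y$, the law of the ego-graph is within total variation distance $L(N+N^2)/d$ of $I_{q(y,\theta)}$, where*
$$q(y,\theta)=\bar r+\theta^L(r_y-\bar r).$$
*As $d\to\infty$, the number of ones converges in law to $\mathrm{Poisson}(Nq(y,\theta))$.*

**Implications.** Take $r=(1,0)$. At $\theta=1$ the classes have rates $N$ and $0$, and the optimal error is about $e^{-N}$. At small $\theta$ the rates lie just on either side of $N/2$, which forces a graph-free rule to put its threshold there. At $\theta=1$ that rule errs with probability
$$\tfrac12\,\mathbb P\big(\mathrm{Poisson}(N)\le N/2\big)=e^{-c_\star N+o(N)}.$$
Appendix C makes this argument rigorous for arbitrary predictors.

## 5 Related Works

**Message passing after training.** Klicpera et al. (2019) and Huang et al. (2021) propagate the predictions of a node-wise model. Han et al. (2023) initialize GNNs with MLP weights. Yang et al. (2023) introduced PMLPs and posed the question studied here.

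**Linear and optimal inference on block models.** Wei et al. (2022) compare linear and nonlinear one-hop aggregation, mainly for Gaussian features. Baranwal et al. (2023) derive homophily-dependent message passing for general features. For that rule, with symmetric features and $d\theta^2>1$, Baranwal (2026) bounds the large-depth error by $16/(d\theta^2-1)$. When $d\theta^2>1$, our $z_L$ converges to the positive fixed point of $H$, which is at least $d\theta^2-1$. For $\theta<1$, (1) therefore gives the PMLP the large-depth bound $e^{-(d\theta^2-1)/4}$, without symmetry or knowledge of $\theta$.

Linear estimators on trees go back to Kesten and Stigum (1966). Cai et al. (2016) obtain exponential error bounds for linearized message passing with partially revealed labels. Our lower bound on $\mathcal E_{\rm gnn}$ uses a standard affinity recursion, in the spirit of the percolation comparisons of Evans et al. (2000). The value of avoiding backtracking is known from Krzakala et al. (2013). Our additions are the comparison for arbitrary features and depth, its sharp constant, and optimality among all graph-free predictors.

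**Universal hypothesis testing.** Asking for the largest universally achievable fraction of an error exponent is the competitive minimax criterion of Feder and Merhav (2002). For independent samples, Suresh (2021) shows that averaging $(p-q)/(p+q)$ has optimal sample complexity up to constants. This is the closest precursor of our one-hop upper bound. He also uses rare Bernoulli observations to limit the robustness of that test. The function $B$ is a Chernoff–Hellinger divergence in the sense of Abbe and Sandon (2015). The change-of-measure steps in Appendices C and D are classical.

## 6 More Discussions and Conclusion

**GNNs can be graph-free too.** In the inductive protocol of Yang et al., a GNN is trained on the subgraph induced by the training nodes. In the sparse CSBM, $o(\sqrt n)$ uniformly chosen nodes span no edge with probability tending to one. A GNN trained on them is then itself graph-free, unless edges are used for validation. For scale, 60 uniformly chosen nodes of Pubmed span $0.4$ edges on average. This may account for part of the observed parity between PMLPs and GNNs.

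**Current Limitations and Outlooks.** The upper bounds need two balanced classes and conditionally independent features. PMLP variants that average inputs or hidden states are covered only by the lower bounds. The lower bounds concern $L$-hop predictors, and do not apply to a method that estimates $\theta$ from the entire test graph. For $L\ge2$ we determine the worst case over $\theta$, but not the price at each $\theta$. We do not claim that the factor $1-1/\Delta$ is optimal.

**Conclusion.** On the sparse two-class CSBM with large signal gain, graph-free training can guarantee the fraction $(1-\ln2)/2$ of the optimal error exponent and no more. Averaging a squared-loss MLP over the ego-graph already reaches this limit.

## Appendix A: Proof for Lemma 8 and Lemma 9

### A.1 Proof for Lemma 8

Let $\Lambda(\lambda)=\ln\mathbb Ee^{-\lambda T}$, and let $\mathbb E_\lambda$ denote expectation under the tilted law $e^{-\lambda T-\Lambda}dM$. Put $t=\Lambda'=-\mathbb E_\lambda T$. Since $T$ is centered and nonconstant, $t$ increases strictly from $0$ and stays below $1$.

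Write $m=m_0$ and $g=g_0$. From $\mathbb E[(1\pm T)e^{-\lambda T}]=e^\Lambda(1\mp t)$ we get $\tanh m=t$ and $g=\Lambda-\ln\cosh m$. Differentiating in $\lambda$ gives
$$m'=\frac{\Lambda''}{1-t^2},\qquad g'=t(1-m').\tag{4}$$

Under $P_-=(1-T)M$, the variable $-T$ has mean $v$. Both $-T$ and $e^{-\lambda T}$ are nonincreasing in $T$, so their covariance under $P_-$ is nonnegative:
$$\mathbb E\big[(1-T)(-T-v)e^{-\lambda T}\big]\ge0.$$
Expanding and dividing by $e^\Lambda$ gives $\mathbb E_\lambda T^2\ge v+vt-t$. Hence $\Lambda''=\mathbb E_\lambda T^2-t^2\ge(v-t)(1+t)$, and
$$m'\ge\frac{v-t}{1-t}.\tag{5}$$

While $m\le z_0/4$, we have $t\le\frac{1-R}{1+R}=\frac v{2-v}<v$. So $m'$ is bounded below by a positive constant on this range, and $m$ reaches $z_0/4$.

For $0<m\le z_0/4$, we claim that
$$\frac{dg}{dm}=t\Big(\frac1{m'}-1\Big)\le\frac{tR}{v-t}\le\frac{2m}{z_0-2m}.\tag{6}$$
The equality is (4), and the first inequality is (5). Taking reciprocals and adding one shows that the second inequality is equivalent to
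$$\frac vR\cdot\frac{1-t}t\ge\frac{z_0}{2m}.$$
Since $v/R=e^{z_0/2}-1$ and $(1-t)/t=2/(e^{2m}-1)$, this reads
$$\frac{e^{z_0/2}-1}{z_0/2}\ge\frac{e^{2m}-1}{2m}.$$
It holds because $2m\le z_0/2$ and $(e^x-1)/x$ is increasing.

The right side of (6) equals $\Gamma'(m/z_0)$. Integrating from $m=g=0$ completes the proof. ∎

### A.2 Proof for Lemma 9

Given the parent's label $\pm1$, the sum over one child's depth-$k$ subtree has Laplace transform $e^{g_k}(\cosh m_k\mp\theta\sinh m_k)$. The Poisson generating function then gives
$$m_{k+1}=m_0+\hat m,\qquad g_{k+1}=g_0+\hat g,$$
where
$$\hat m=d\theta e^{g_k}\sinh m_k,\qquad\hat g=d\,(e^{g_k}\cosh m_k-1).$$
Jensen's inequality and $\mathbb E[f(x)\mid y=\pm1]=\pm v$ give $g_0\ge0$. Also $m_0>0$. Thus $g_k\ge0$ and $m_k>0$ for all $k$.

Assume both claims hold at $k$. Since $z_{k+1}\le d\theta^2z_k$,
$$\frac{\hat m}{z_{k+1}}\ge\frac{m_k}{\theta z_k}\ge\theta^{-(k+1)}\frac{m_0}{z_0}.\tag{7}$$
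This proves the second claim at $k+1$.

For the first claim, we use three elementary inequalities:
$$e^g-1\le ge^g,\qquad\cosh m-1\le\tfrac12\sinh^2m,\qquad\frac1z+\frac12\le\frac1{1-e^{-z}}.$$
The last is $\tanh(z/2)\le z/2$. Together with $g_k\le\gamma\sinh^2(m_k)/z_k$ and $\gamma\ge1$, they give
$$\hat g\le de^{g_k}\Big(g_k+\tfrac12\sinh^2m_k\Big)\le\gamma\,de^{2g_k}\sinh^2m_k\Big(\frac1{z_k}+\frac12\Big)\le\gamma\,\frac{\hat m^2}{z_{k+1}}.$$
By (7), $g_0\le\gamma m_0^2/z_0\le\gamma m_0\hat m/z_{k+1}$. Adding the two bounds gives $g_{k+1}\le\gamma(m_0+\hat m)^2/z_{k+1}$. ∎

## Appendix B: Proof for Theorem 1

### B.1 The PMLP Error

Put
$$\tau=\theta^L,\qquad\mu=\frac1{2(1+\tau)},\qquad\gamma=\frac{\Gamma(\tau\mu)}{(\tau\mu)^2}.$$
The power series of $\Gamma$ shows that $\Gamma(u)/u^2$ is increasing and at least $1$. In particular $\gamma\ge1$.

Since $\tau\mu\le1/4$, Lemma 8 provides $\lambda_1$ with $m_0(\lambda_1)=\tau\mu z_0$. It also gives $g_0\le\gamma m_0^2/z_0$ for all $\lambda\in(0,\lambda_1]$. So Lemma 9 applies on this whole interval, and $m_L(\lambda_1)\ge\mu z_L$.

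The function $m_L$ is continuous and vanishes at $0$. Hence some $\lambda\in(0,\lambda_1]$ has $m_L=\mu z_L$. For this $\lambda$,
$$\mathbb P(S_L\le0\mid y_o=1)\le e^{g_L-m_L}\le e^{-(\mu-\gamma\mu^2)z_L}.$$
Since $\Gamma(\tau\mu)=\frac12\ln(1+\tau)-\tau\mu$,
$$\mu-\gamma\mu^2=\frac{A(\tau)}{2\tau^2}=\frac12\int_0^1\frac{u\,du}{1+\tau u}\ge\frac{A(1)}2=c_\star.$$
Exchanging the classes replaces $f$ by $-f$ and preserves $R$. The same bound therefore holds for $y_o=-1$, which proves (1).

### B.2 The Optimal GNN Error

Fix a tree shape $\mathcal T$. Let $W_\pm$ be the laws of its features given the root label, and put
$$Z(\mathcal T)=\Big(\int\sqrt{dW_+dW_-}\Big)^2.$$
By Cauchy–Schwarz, $Z\le\int\min(dW_+,dW_-)\int\max(dW_+,dW_-)$. The first integral is twice the Bayes error on $\mathcal T$, and the second is at most $2$. The shape is independent of the root label, so
$$\mathcal E_{\rm gnn}\ge\tfrac14\,\mathbb EZ(\mathcal T).$$

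For a single node, $\sqrt Z=\mathbb E\sqrt{1-T^2}\ge R$, so $Z\ge e^{-z_0}$.

Next consider a child with subtree $\mathcal T_j$. Write the two feature laws given the child's label as densities $1\pm U$ with respect to their average. Given the parent's label, the densities are $1\pm\theta U$. Convexity of $w\mapsto\sqrt{1-\theta^2+\theta^2w^2}$, applied to $w=\sqrt{1-U^2}$, gives
$$\big(\mathbb E\sqrt{1-\theta^2U^2}\big)^2\ge1-\theta^2+\theta^2Z(\mathcal T_j).$$
By conditional independence,
$$Z(\mathcal T)\ge e^{-z_0}\prod_j\big(1-\theta^2+\theta^2Z(\mathcal T_j)\big).$$
Let $\bar z_k=-\ln\mathbb EZ$ for the random tree of depth $k$. Averaging over shapes yields
$$\bar z_0\le z_0,\qquad\bar z_{k+1}\le z_0+H(\bar z_k).$$

Suppose $\Delta>1$. Then $z_k$ is increasing, and $w_k:=(\Delta z_k-z_0)/(\Delta-1)$ is positive with $w_0=z_0$. We have $z_k=(1-1/\Delta)w_k+z_0/\Delta$ and $H(z_0)=\Delta z_0$. Concavity of $H$ gives
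$$z_{k+1}\ge(1-1/\Delta)H(w_k)+z_0,$$
which rearranges to $z_0+H(w_k)\le w_{k+1}$. As $H$ is increasing, induction gives $\bar z_k\le w_k\le\frac\Delta{\Delta-1}z_k$. This proves the bound on $\mathcal E_{\rm gnn}$, and (2) follows from (1). ∎

## Appendix C: Proof for Lemma 10, Theorem 2 and Corollary 3

### C.1 Proof for Lemma 10

Generate $x_u=\xi_u\zeta_u$, where the $\xi_u\sim\mathrm{Bernoulli}(\delta)$ are independent of everything else and $\zeta_u\sim\mathrm{Bernoulli}(r_{y_u})$. Call $u$ *active* if $\xi_u=1$.

The expected number of active nodes of depth less than $L$ is at most $LN/d$. For $1\le j<L$, the expected number of ordered pairs of active depth-$L$ nodes whose last common ancestor has depth $j$ is $d^{2L-j}\delta^2\le N^2/d$.

So, outside an event of probability at most $L(N+N^2)/d$, all active nodes have depth $L$ and their paths to the root share only the root. This event depends only on the tree and on $\xi$. Off it, the variables $\zeta_u$ of the active nodes are independent $\mathrm{Bernoulli}(q(y,\theta))$ given $y_o=y$. This yields the required coupling with $I_{q(y,\theta)}$.

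The number $n_L$ of depth-$L$ nodes has mean $d^L$ and variance $O(d^{2L-1})$. Hence $\delta n_L\to N$ in probability, and $\mathrm{Binomial}(n_L,\delta q)$ converges in law to $\mathrm{Poisson}(Nq)$. ∎

### C.2 Proof for Theorem 2

Use the features (3) with $r_+=1$ and $r_-=0$. Write $\tau=\theta^L$ and $\tau_0=\theta_0^L$, and set
$$q_0=q(-1,\theta_0)=\frac{1-\tau_0}2,\qquad q_1=q(+1,\theta)=\frac{1+\tau}2,\qquad J=q_0\ln\frac{q_0}{q_1}-q_0+q_1.$$

*Choice of parameters.* As $\theta_0\to0$, we have $J\to A(\tau)/2$. So we can fix $\theta_0\in(0,\theta)$ and $\alpha\in(0,1)$ with
$$\frac J{1-\alpha}<(\kappa(\tau)+\varepsilon)\frac{B(\tau)}2.$$
Put $b_0=e^{-NB(\tau_0)/2}$ and $b_1=e^{-NB(\tau)/2}$. Given $\eta$, fix $N$ so large that
$$b_0,b_1\le\eta,\qquad\frac\alpha4\ge b_0^{\eta},\qquad\frac14e^{-(NJ+1)/(1-\alpha)}\ge b_1^{\kappa(\tau)+\varepsilon}.\tag{8}$$
Finally let $d\to\infty$. All $o(1)$ terms below are uniform over predictors. Here $v=\delta/(2-\delta)\to0$, so $R\to1$ and $\Delta\to\infty$ at both levels.

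*The optimal GNN.* For Poisson mass functions $\pi_a,\pi_b$ and $0<s<1$,
$$\sum_j\min(\pi_a(j),\pi_b(j))\le\sum_j\pi_a(j)^{1-s}\pi_b(j)^s=e^{-[(1-s)a+sb-a^{1-s}b^s]}.$$
For $a,b=N(1\pm\tau)/2$, the right side is $e^{-NB_s(\tau)/2}$. By Lemma 10, a test based on the number of ones has error at most $b_1/2+o(1)$ at level $\theta$. The same argument applies at $\theta_0$. So for large $d$,
$$\mathcal E_{\rm gnn}(\theta_0)\le b_0,\qquad\mathcal E_{\rm gnn}(\theta)\le b_1.\tag{9}$$
This proves part 1.

*A graph-free predictor.* Let $p_i$ be the probability that $h$ outputs $-1$ under $I_{q_i}$.

If $p_0<1-\alpha$, Lemma 10 gives $\mathcal E_h(\theta_0)\ge(\alpha-o(1))/2\ge\alpha/4$.

Otherwise, let $\mathrm{kl}$ denote binary relative entropy. Data processing gives
$$(1-\alpha)\ln\frac1{p_1}-\ln2\le\mathrm{kl}(p_0\|p_1)\le\mathrm{KL}(I_{q_0}\|I_{q_1})=d^L\,\mathrm{kl}(\delta q_0\|\delta q_1)=NJ+o(1).$$
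Thus $p_1\ge e^{-(NJ+1)/(1-\alpha)}$ for large $d$. By Lemma 10,
$$\mathcal E_h(\theta)\ge\frac{p_1-o(1)}2\ge\frac14e^{-(NJ+1)/(1-\alpha)}.$$

In both cases, part 2 follows from (8) and (9). ∎

### C.3 Proof for Corollary 3

If $c<c_\star$, choose $D>1$ with $c_\star(1-1/D)\ge c$. For $\Delta\ge D$, Theorem 1 gives $\mathcal E_{\rm pmlp}\le e^{-c_\star z_L}\le(4\mathcal E_{\rm gnn})^c$.

If $c>c_\star$, fix any $C$ and $D$. Apply Theorem 2 with $\theta=1$ and $\varepsilon=(c-c_\star)/2$. Take $\eta\le c_\star$ so small that $1/\eta\ge D$ and $C\eta^\varepsilon<1$. At one of the two levels, every graph-free predictor satisfies
$$\mathcal E_h\ge\mathcal E_{\rm gnn}^{\,c-\varepsilon}>C\,\mathcal E_{\rm gnn}^{\,c},$$
because $0<\mathcal E_{\rm gnn}\le\eta$. ∎

## Appendix D: Proof for Theorem 4

*The PMLP.* Take $\lambda=\ln(1+\theta)\le\theta$ and $\varphi(t)=(1+\theta t)e^{-\lambda t}$. On $[-1,1]$,
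$$\varphi'''(t)=\lambda^2e^{-\lambda t}\big(3\theta-\lambda(1+\theta t)\big)\ge0.$$
Therefore
$$\frac{\varphi(t)-1-\varphi'(0)t}{t^2}=\int_0^1(1-u)\varphi''(ut)\,du$$
is largest at $t=1$. Since $\varphi(1)=1$ and $\varphi'(0)=A(\theta)$, we get $\varphi(t)\le1+A(\theta)(t-t^2)$. The root contributes a factor of at most $e^\lambda\le2$ to the Laplace transform, so
$$\mathbb P(S_1\le0\mid y_o=1)\le2\exp\big(d(\mathbb E\varphi(T)-1)\big)\le2e^{-dvA(\theta)}.$$
The other class is symmetric.

*The optimal GNN.* Given $y_o=\pm1$, the neighbors' features form a Poisson process with intensity $d(1\pm\theta f)M$. Call its law $Q_\pm$. Let $\ell=\ln(dQ_-/dQ_+)$ and
$$\chi(s)=\ln\mathbb E_{Q_+}e^{s\ell}=-d\,\mathbb EB_s(\theta T).$$
Since $\chi(0)=\chi(1)=0$, some $s\in(0,1)$ has $\chi'(s)=0$. Under $Q_s=e^{s\ell-\chi(s)}Q_+$, the variable $\ell$ has mean zero and variance
$$\chi''(s)=d\,\mathbb E\Big[(1+\theta T)^{1-s}(1-\theta T)^s\ln^2\frac{1-\theta T}{1+\theta T}\Big]\le\frac{8dv}{(1-\theta^2)^2}.$$
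By Jensen's inequality,
$$\int\min(dQ_+,dQ_-)\ge e^{\chi(s)}\,\mathbb E_{Q_s}e^{-|\ell|}\ge\exp\Big(\chi(s)-\frac{3\sqrt{dv}}{1-\theta^2}\Big).$$

It remains to bound $\chi(s)$. The function $B_s''(t)=4s(1-s)(1+t)^{-1-s}(1-t)^{s-2}$ is log-convex, hence convex. As $B_s(0)=B_s'(0)=0$, the function $B_s(t)/t^2=\int_0^1(1-u)B_s''(ut)\,du$ is convex too. On $[-\theta,\theta]$ it is therefore largest at an endpoint. Since $B_s(-\theta)=B_{1-s}(\theta)$, we obtain $B_s(\theta T)\le T^2B(\theta)$. Thus $\chi(s)\ge-dvB(\theta)$.

Including the root's own feature,
$$\mathcal E_{\rm gnn}\ge\frac12\int\min(dP_+,dP_-)\int\min(dQ_+,dQ_-).$$
The first integral equals $\mathbb E(1-|T|)\ge R/2$, which completes the proof. ∎

## Appendix E: Proof for Propositions 5–7

### E.1 Proof for Proposition 5

Let $\rho=(\theta_0/\theta_1)^L$. Use the features (3) with
$$r_k=\frac12+\frac{\rho^k}{2K}\quad(k<K),\qquad r_K=\frac12-\sum_{k<K}\frac{\rho^k}{2K},$$
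so that $\bar r=1/2$. At each level, the $K$ numbers $q(k,\theta)$ are distinct. By Lemma 10, counting the ones gives error at most $\varepsilon$ once $N$, and then $d$, is large enough.

On the other hand, $q(k,\theta_0)=q(k+1,\theta_1)$ for $k=1,\dots,K-2$. By Lemma 10, the error of $h$ on class $k$ at $\theta_0$ and its error on class $k+1$ at $\theta_1$ sum to at least $1-2L(N+N^2)/d$. Sum over $k$, divide by $K$, and take $d$ large. ∎

### E.2 Proof for Proposition 6

If $\psi(a)/a=-\psi(-b)/b$ for all $a,b\in(0,1)$, then $\psi$ is linear. So we can choose $a,b$ for which this fails. Let $T$ equal $a$ with probability $b/(a+b)$ and $-b$ otherwise, and set $P_\pm=(1\pm T)M$, where $M$ is the law of $T$. Then $\mathbb ET=0$ and $\mathbb E\psi(T)\ne0$.

Given $y_o$, the sum of $\psi(f(x_u))$ over depth $L$ is compound Poisson over the root's children, with variance $O(d^{2L-1})$. The shallower nodes contribute $O(d^{L-1})$ in expected absolute value. Hence
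$$d^{-L}\sum_{\operatorname{dist}(o,u)\le L}\psi(f(x_u))\longrightarrow\mathbb E\psi(T)+y_o\theta^L\,\mathbb E[T\psi(T)]$$
in probability. Choose $\theta_0\in(0,1)$ with $\theta_0|\mathbb E[T\psi(T)]|<|\mathbb E\psi(T)|$. For $\theta<\theta_0$, the sign of the limit does not depend on $y_o$, so the error tends to $1/2$. Meanwhile $z_L\to\infty$, and (1) gives $\mathcal E_{\rm pmlp}\to0$. ∎

### E.3 Proof for Proposition 7

Let $\delta=d^{-3/2}$. Given $y$, let $x$ equal $y$, $-y$ or $0$ with probabilities $3\delta/4$, $\delta/4$ and $1-\delta$. Then $f(x)=x/2$ and $v=\delta/4$. So $z_2\sim\theta^4\sqrt d/2$, and (1) gives the claimed bound on $\mathcal E_{\rm pmlp}$.

Let $(\omega_u)$ be the root's row of $(\tilde{\mathbf D}^{-1}\tilde{\mathbf A})^2$. Its entries are nonnegative and sum to one. With probability $1-o(1)$, the root and all its neighbors have degree at most $2d$, counting self-loops. In that case $\omega_o\ge1/(2d)$.

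The indicators of $x_u\ne0$ are independent of the tree and the labels. By Markov's inequality,
$$\sum_{u\ne o}\omega_u|x_u|<\frac1{2d}$$
with probability at least $1-2d\delta=1-o(1)$.

Independently of these two events, $x_o=-y_o$ with probability $\delta/4$. When all three occur, the propagated score has the wrong sign. The error is therefore at least $(1-o(1))\,d^{-3/2}/4$. ∎
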